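# Convergence Factor and Optimal Retransmission Limit of HARQ Ratio Consensus over Well-Connected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many retransmissions make HARQ ratio consensus fastest when the network topology is not the bottleneck. Packets are independent, feedback is error-free, and the $r$th retransmission fails with conditional probability $q\lambda^r$. Speed is measured by the asymptotic per-iteration decay factor of the expected consensus error. On nearly regular digraphs of growing degree whose weight matrices approach exact averaging in spectral norm, we prove that this factor tends to $q/g_N(\lambda)$. Here $N\ge1$ is the retransmission limit and $g_N(\lambda)$ is the least modulus of a zero of the truncated partial theta function $\sum_{r=0}^N\lambda^{r(r-1)/2}u^r$. We then prove that $g_N(\lambda)\le3$, with equality only for $N=3$ and $\lambda=1/3$. In this regime, retransmissions therefore improve the factor at most threefold, and a better decoder can make consensus slower. The optimal limit does not depend on $q$. It is $2$ for $\lambda\le1/4$, $3$ for $\lambda=1/3$ and $4$ for $\lambda=1/2$. As $\lambda\to1$ it is $\lfloor\kappa/\sqrt{\ln(1/\lambda)}+o(1)\rfloor-1$, for an explicit constant $\kappa\approx4.309$.

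## 1. Introduction

Distributed averaging lets the agents of a network compute the mean of their initial values through local exchanges. On directed networks the standard method is ratio consensus, or push-sum [1], [2], which has been extended to bounded delays [3] and, through running sums, to packet drops [4]. Makridis, Hadjicostis and Charalambous [5] combined it with Hybrid Automatic Repeat reQuest (HARQ). In their algorithm, HARQ-RC, an erroneous packet is retransmitted at most $N$ times, after which its mass returns to the sender. Following [6], they model the gain from combining attempts by the failure probabilities $q\lambda^r$.

The analysis in [5] gives almost-sure convergence and a geometric bound on the expected error. That bound does not involve $\lambda$, and it tends to one as the network grows. The simulations in [5] show a trade-off between fresh and reliable information, but no rule for choosing $N$ is derived.

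Sharper tools exist for general ratio consensus. The almost-sure rate is a gap between Lyapunov exponents [7], also in the presence of virtual nodes [8], but this gap is not computable in general. Computable upper bounds come from Kronecker squares of the update matrices [9], [10]. These have been simplified for synchronous gossip on transitive graphs [11] and extended to Markovian transmissions [12]. Bounds under random delays appear in [13]. To our knowledge, none of these works gives a closed-form rate under retransmissions or identifies an optimal limit.

We study the case in which the topology is as favorable as possible, so that only the protocol limits the speed. The answer involves the partial theta function. Real-rootedness of its sections is well understood [14], [15], and much is known about the zeros of the full series [16], [17]. The question that arises here is a different one: *which section has the largest zero-free disc?* Our contributions are the following.

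- We bound the convergence factor of the expected error from below on every strongly connected digraph, and from above under explicit small-gain and connectivity conditions (Proposition 1). On well-connected digraphs, defined in Section 2.2, the two bounds meet at $q/g_N(\lambda)$ (Theorem 1).
- We prove that the maximum of $g_N(\lambda)$ over all $N$ and $\lambda$ is $3$, attained only at $(N,\lambda)=(3,1/3)$ (Theorem 2).
- We determine the optimal limit for $\lambda\le1/4$, for $\lambda=1/3$, and for the value $\lambda=1/2$ simulated in [5]. For $\lambda$ near one we determine it up to the rounding of an explicit number (Theorem 3). These limits are exactly optimal on every sufficiently well-connected finite network (Corollary 1).

Section 2 describes the model. Section 3 derives the convergence factor, and Section 4 optimizes it. Section 5 gives numerical values, and Section 6 concludes. The three theorems are proved in the appendices.

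## 2. Background

### 2.1 Notation

The all-ones vector is $\mathbf 1$, the $j$th unit vector is $\mathbf u_j$, and $J=\mathbf 1\mathbf 1^\top/n$. The Euclidean norm and its operator norm are written $\|\cdot\|$. The principal logarithm and argument are $\operatorname{Log}$ and $\operatorname{Arg}$. Throughout, $a=\ln(1/\lambda)$.

### 2.2 Network Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected digraph with $n\ge2$ nodes. Node $j$ has in-neighbors $\mathcal N_j^-$, out-neighbors $\mathcal N_j^+$ and out-degree $d_j^+$. It assigns the weight $p_j=1/(1+d_j^+)$ to itself and to each outgoing link. These weights form a column-stochastic matrix $P$. Let $D=\operatorname{diag}(p_j)$, and let $p_{\min},p_{\max}$ be the extreme weights.

Let $d_{\min}$ and $d_{\max}$ be the extremes over all in-degrees and out-degrees, and put

$$
\sigma(\mathcal G)=\max\Big\{\|P-J\|,\ p_{\max},\ \frac{d_{\max}}{d_{\min}}-1\Big\}.
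$$

We call $\mathcal G$ *well connected* when $\sigma(\mathcal G)$ is small. The complete digraph has $\sigma=1/n$. We also have $\sigma\to0$ for $d$-regular graphs, of any size, with $d\to\infty$ and nontrivial adjacency eigenvalues $o(d)$.

### 2.3 HARQ Ratio Consensus

Fix $q\in(0,1)$, $\lambda\in(0,1]$ and an integer $N\ge0$, called $\bar\tau$ in [5]. Each packet is acknowledged individually and without error. The packet generated at time $h$ on the link from $j$ to $l$ has an outcome $\tau_{lj}[h]\in\{0,\dots,N+1\}$. A value $r\le N$ means delivery after $r$ retransmissions, and $N+1$ means a drop. The outcomes are independent, with

$$
s_r:=\mathbb P(\tau_{lj}[h]\ge r)=q^r\lambda^{r(r-1)/2},\qquad 0\le r\le N+1 .
$$

The HARQ-RC update is

$$
x_j[k+1]=p_jx_j[k]+\sum_{i\in\mathcal N_j^-}\sum_{r=0}^N\mathbf 1_{\{\tau_{ji}[k-r]=r\}}\,p_ix_i[k-r]+\sum_{l\in\mathcal N_j^+}\mathbf 1_{\{\tau_{lj}[k-N]=N+1\}}\,p_jx_j[k-N], \tag{1}
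$$

with zero states at negative times. The variable $y$ follows the same update from $y[0]=\mathbf 1$, and $z_j=x_j/y_j$. The total $y$-mass at the nodes and in transit is $n$, so $0<y_j[k]\le n$.

### 2.4 Problem Setup

Let $\bar x$ be the average of $x[0]$. As in the rate analysis of [5], we consider the expected error, and we define the *convergence factor*

$$
\rho=\sup_{x[0]}\ \limsup_{k\to\infty}\big(\mathbb E\,\|z[k]-\bar x\mathbf 1\|_\infty\big)^{1/k}.
$$

Our goal is to compute $\rho$ and to minimize it over $N$.

### 2.5 Sections of the Partial Theta Function

Define

$$
\Theta_N(u)=\sum_{r=0}^N\lambda^{r(r-1)/2}u^r,\qquad g_N=g_N(\lambda)=\min\{|u|:\Theta_N(u)=0\},
$$

with the convention $g_0=1$. For $\lambda<1$ we also allow $N=\infty$. The function $\Theta_\infty$ is entire, nonconstant and of order zero, so it has zeros. Hurwitz's theorem gives $g_N\to g_\infty$.

The coefficients of $\Theta_N$ are nonincreasing, so

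$$
(1-u)\Theta_N(u)=1-\mu_N(u), \tag{2}
$$

where $\mu_N$ has nonnegative coefficients, $\mu_N(0)=0$ and $\mu_N(1)=1$. Hence $\Theta_N$ has no zero in $|u|<1$. Taking the product of the zeros, we obtain

$$
1\le g_N\le R_N:=\lambda^{-(N-1)/2},\qquad N\ge1. \tag{3}
$$

## 3. Convergence Analysis

### 3.1 Generating-Function Representation

The vector $e[k]=x[k]-\bar x\,y[k]$ obeys (1), and $e[0]$ is an arbitrary real vector with zero sum. Let $\hat e(\zeta)=\sum_ke[k]\zeta^k$. We record where and when each packet is absorbed by

$$
b_{lj,h}(\zeta)=\begin{cases}\zeta^{\tau_{lj}[h]+1}\mathbf u_l,&\tau_{lj}[h]\le N,\\ \zeta^{N+1}\mathbf u_j,&\tau_{lj}[h]=N+1.\end{cases}
$$

Splitting each $b_{lj,h}$ into its mean and its fluctuation turns (1) into the identity of formal power series

$$
\Gamma(\zeta)\hat e(\zeta)=e[0]+\sum_{h\ge0}\zeta^h\nu_h(\zeta),\qquad \nu_h=\sum_{(l,j)\in\mathcal E}p_je_j[h]\,(b_{lj,h}-\mathbb Eb_{lj,h}), \tag{4}
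$$

where

$$
\Gamma(\zeta)=I-\zeta D-A(\zeta)(P-D)-s_{N+1}\zeta^{N+1}(I-D),\qquad A(\zeta)=\sum_{r=0}^N(s_r-s_{r+1})\zeta^{r+1}.
$$

Since $1-A(\zeta)-s_{N+1}\zeta^{N+1}=(1-\zeta)\Theta_N(q\zeta)$ and $P$ is column stochastic,

$$
\mathbf 1^\top\Gamma(\zeta)=(1-\zeta)\mathbf 1^\top\Psi(\zeta),\qquad \Psi(\zeta)=D+\Theta_N(q\zeta)(I-D). \tag{5}
$$

We remove the factor $1-\zeta$ by defining

$$
K=(I-J)\Gamma+J\Psi=\Pi\Gamma,\qquad \Pi(\zeta)=I-J+\frac{J}{1-\zeta}.
$$

The matrix $K(0)=I$ is invertible, and so is $K(1)$. Indeed, $\Gamma(1)=(1-s_{N+1})(I-P)$. Thus $K(1)v=0$ forces $Pv=v$ and $\mathbf 1^\top\Psi(1)v=0$, and the Perron–Frobenius theorem gives $v=0$.

Let $\zeta_*$ be the least modulus of a zero of $\det K$, with $\zeta_*=\infty$ if there is none.

### 3.2 Bounds on Arbitrary Digraphs

Part (b) below is a mean-square small-gain argument of the kind used for fading channels in [18].

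**Proposition 1.** *Let $\mathcal G$ be strongly connected, and let $\chi$ be the least number of links entering a nonempty proper subset of nodes.*

*(a) We have $\rho\ge1/\zeta_*$.*

*(b) Let $1<R<\zeta_*$ and $\gamma=\max_{|\zeta|=R}\|\Gamma(\zeta)^{-1}\|$. If*

$$
p_{\max}\,\gamma^2R^2\,\Theta_N(qR^2)<1\qquad\text{and}\qquad q^\chi<p_{\min}^2, \tag{6}
$$

*then $\rho\le1/R$.*

*Proof.* (a) Suppose $\det K(\zeta_0)=0$ with $|\zeta_0|<1/\rho$. Then $\zeta_0\notin\{0,1\}$, and $w^\top\Gamma(\zeta_0)=0$ for some $w\ne0$.

Let $\mathcal B$ be an event of positive probability that specifies all outcomes of time $0$. Since $|e_j[k]|\le n|z_j[k]-\bar x|$, the series $\mathbb E\{\hat e\mid\mathcal B\}$ converges at $\zeta_0$. Moreover, $\mathbb E\{\nu_h\mid\mathcal B\}=0$ for $h\ge1$. Therefore (4) gives

$$
w^\top\big(e[0]+\nu_0(\zeta_0)\big)=0 \tag{7}
$$

for every $e[0]$ and every possible choice of the outcomes of time $0$.

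Averaging (7) shows that $w^\top e[0]=0$ for every real zero-sum vector, so we may take $w=\mathbf 1$. By (5), this requires $N\ge1$. Choose $j$ with $e_j[0]\neq0$, and change one outcome $\tau_{lj}[0]$ from $0$ to $1$. Both values have positive probability. The left side of (7) changes by $p_je_j[0](\zeta_0^2-\zeta_0)\ne0$, a contradiction.

(b) Put $f_0=\Gamma^{-1}e[0]$ and $f_{lj,h}=\Gamma^{-1}(b_{lj,h}-\mathbb Eb_{lj,h})$. These functions are analytic on $|\zeta|\le R$, because $\Gamma^{-1}=K^{-1}\Pi$ and the vectors on which it acts have zero sum at $\zeta=1$. By (4),

$$
\hat e=f_0+\sum_{h\ge0}\sum_{(l,j)\in\mathcal E}p_je_j[h]\,\zeta^hf_{lj,h}.
$$

The $f_{lj,h}$ are centered and independent, and each is independent of $e[0],\dots,e[h]$. Hence distinct terms are uncorrelated. On $|\zeta|=R$,

$$
\mathbb E\|f_{lj,h}\|^2\le\gamma^2\sum_{r=0}^Ns_rR^{2r+2}=\gamma^2R^2\Theta_N(qR^2).
$$

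Let $U_m=\sum_{k\le m}R^{2k}\,\mathbb E\|e[k]\|^2$. Only terms with $h<m$ contribute to $U_m$. Parseval's identity and $d_j^+p_j^2\le p_{\max}$ give

$$
U_m\le\gamma^2\|e[0]\|^2+p_{\max}\gamma^2R^2\Theta_N(qR^2)\,U_m .
$$

By (6), $U_m$ is bounded, so $\mathbb E\|e[k]\|^2=O(R^{-2k})$.

It remains to bound the denominators. Let $Y[k]=\sum_jy_j[k]$. We have $Y[k+1]\ge p_{\min}Y[k]$, and all mass in transit was sent during the last $N$ slots. Hence

$$
n\le\sum_{r=0}^NY[k-r]\le(N+1)p_{\min}^{-N}\,Y[k].
$$

Extend the independent outcomes to negative times, and fix $j$ and $k$. Set $S_0=\{j\}$. Obtain $S_{t+1}$ from $S_t$ by adding every node $i$ with $\tau_{li}[k-t-1]=0$ for some $l\in S_t$. By induction,

$$
y_j[k]\ge p_{\min}^t\sum_{i\in S_t}y_i[k-t],\qquad t\le k.
$$

Let $T$ be the first $t$ with $S_t=\mathcal V$. Using $t=\min(T,k)$, we get $y_j[k]\ge c\,p_{\min}^T$ with $c>0$ independent of $k$.

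Until time $T$, each step enlarges $S_t$ with conditional probability at least $1-q^\chi$. Thus $T$ is stochastically dominated by a sum of $n-1$ independent geometric variables with this success probability. By (6), $\sup_k\mathbb E\,y_j[k]^{-2}<\infty$. The Cauchy–Schwarz inequality now gives $\mathbb E|z_j[k]-\bar x|=O(R^{-k})$. ∎

### 3.3 Main Convergence Result

**Theorem 1.** *Fix $q\in(0,1)$, $\lambda\in(0,1]$ and an integer $N\ge0$. Then*

$$
\rho\longrightarrow\frac{q}{g_N(\lambda)}\qquad\text{as }\sigma(\mathcal G)\to0 .
$$

*If $\lambda<1$, the convergence is uniform in $N$.*

The proof is in Appendix A. It shows that $K$ approaches a matrix with two scalar modes. One describes dropped mass returning to its sender. The other describes the exchange between the nodes and the mass in transit, and for $N\ge1$ it is never the faster of the two.

**Remark 1.** The dominant mode can be missed by studying the mean trajectory. On the complete digraph, $\mathbf 1^\top\mathbb Ee[k]=0$ for all $k$, and $\mathbb Ee[k]$ decays with a factor tending to $q\lambda^{N/2}$. This would suggest retransmitting forever. Fluctuations of the delays excite the other mode, which is why Proposition 1(a) conditions on the first slot.

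**Remark 2.** The lower bound needs no expansion when all out-degrees equal $d$. By (5), every zero of $1+d\,\Theta_N(q\zeta)$ is then a zero of $\det K$. For fixed $N\ge1$, Hurwitz's theorem gives $\liminf_{d\to\infty}\rho\ge q/g_N$, whatever the topology.

## 4. Optimal Retransmission Limit

By Theorem 1, $g_N$ is the factor gained by allowing $N$ retransmissions. Since $g_1(\lambda)=1$ and $g_N(1)=1$, a single retransmission gains nothing in the limit, and neither does plain ARQ with any fixed $N$.

### 4.1 The Largest Possible Gain

**Theorem 2.** *For every $\lambda\in(0,1]$ and every $N$, including $N=\infty$ when $\lambda<1$,*

$$
g_N(\lambda)\le3 .
$$

*Equality holds if and only if $N=3$ and $\lambda=1/3$, in which case $\Theta_3(u)=(1+u/3)^3$.*

The proof is in Appendix B. It uses the argument principle, directly for small $\lambda$ and after Poisson summation for larger $\lambda$.

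### 4.2 Choice of the Limit

For $\lambda<1$, call $N^*\in\{0,1,\dots,\infty\}$ *optimal* if it maximizes $g_N(\lambda)$. This notion does not involve $q$. Let $\kappa$ be the smallest positive root of

$$
\int_0^1e^{-\kappa^2v^2/8}\cos(2\pi v)\,dv=0 .
$$

Its existence is shown in Appendix C. Numerically, $\kappa\approx4.309$.

**Theorem 3.**

*(a) For $0<\lambda\le1/4$, the unique optimal limit is $N^*=2$, and $g_2=2/(1+\sqrt{1-4\lambda})$.*

*(b) For $\lambda=1/3$, the unique optimal limit is $N^*=3$, and $g_3=3$.*

*(c) For $\lambda=1/2$, the unique optimal limit is $N^*=4$, and $g_4=2\sqrt2$.*

*(d) There are constants $C>0$ and $\lambda_0<1$ such that, for $\lambda_0<\lambda<1$, every optimal limit satisfies*

$$
\Big\lfloor\frac{\kappa}{\sqrt a}\Big\rfloor-1\ \le\ N^*\ \le\ \Big\lfloor\frac{\kappa}{\sqrt a}+C\sqrt a\Big\rfloor-1,\qquad \ln g_{N^*}=\frac\kappa2\sqrt a+O(a).
$$

The proof is in Appendix C. In part (a) the gain increases with $\lambda$. Improving the decoder beyond $\lambda=1/4$ therefore slows consensus, even if $N$ is chosen anew, and the gain disappears as $\lambda\to0$.

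**Corollary 1.** *Let $\lambda$ be covered by Theorem 3, and let $q\in(0,1)$. There is $\sigma_0>0$ such that, on every digraph with $\sigma(\mathcal G)\le\sigma_0$, the minimum of $\rho$ over all integers $N\ge0$ is attained, and only at optimal limits.*

*Proof.* In each case $g_N\to g_\infty<g_{N^*}$. Hence a positive gap separates $q/g_{N^*}$ from all nonoptimal values of $q/g_N$. The uniform convergence in Theorem 1 preserves this gap. ∎

## 5. Numerical Evaluation

We evaluate the limiting factor $q/g_N$ for $q=0.9$, the poorest channel considered in [5]. The entries come from Theorem 3, from $\Theta_2=1+u+\lambda u^2$, and from

$$
\Theta_3=(1+\lambda u)\big(1+(1-\lambda)u+\lambda^2u^2\big).
$$

They are not simulation results.

| $\lambda$ | $N=0,1$ | $N=2$ | $N=3$ | Optimal $N$ | Optimal factor |
|---|---|---|---|---|---|
| $1$ | 0.900 | 0.900 | 0.900 | all equal | 0.900 |
| $1/2$ | 0.900 | 0.636 | 0.450 | 4 | 0.318 |
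| $1/3$ | 0.900 | 0.520 | 0.300 | 3 | 0.300 |
| $1/4$ | 0.900 | 0.450 | 0.589 | 2 | 0.450 |
| $1/10$ | 0.900 | 0.799 | 0.800 | 2 | 0.799 |

The decoder with $\lambda=1/10$ is more reliable at every retransmission than the one with $\lambda=1/3$. Asymptotically, it nevertheless needs more than five times as many iterations per digit of accuracy. The expression $\lfloor\kappa/\sqrt a\rfloor-1$ of Theorem 3(d) already gives the correct limits $2$, $3$ and $4$ at $\lambda=1/4$, $1/3$ and $1/2$.

## 6. Conclusions and Future Directions

### 6.1 Conclusions

On well-connected digraphs, the expected error of HARQ-RC decays with a factor determined by the smallest zero of a section of the partial theta function. In the limit this factor is at least $q/3$. For the values of $\lambda$ covered by Theorem 3, the best retransmission limit is finite and independent of $q$.

### 6.2 Future Directions

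For the remaining values of $\lambda$, Theorem 1 reduces the comparison of limits to finding zeros of polynomials, but we have no closed form for the optimum. On poorly connected networks other zeros of $\det K$ can dominate, and the optimal limit may differ.

Our results are asymptotic in time and do not bound transients. They also do not describe the almost-sure rate, which is degenerate on the complete digraph, where two consecutive error-free slots give exact consensus. It would be useful to describe typical trajectories over horizons polynomial in $n$.

## Appendix A. Proof of Theorem 1

Consider digraphs with $\sigma\to0$, together with limits $N_i$ that are either constant or, when $\lambda<1$, tend to infinity. Let $N$ denote the limit of $N_i$. It suffices to prove $\rho\to q/g_N$ along every such sequence. Uniformity then follows by passing to subsequences, since $g_{N_i}\to g_N$.

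### A.1 The Limiting Matrix

Put $\delta(\zeta)=s_{N+1}\zeta^{N+1}$, with $\delta=0$ if $N=\infty$, and let

$$
K_0(\zeta)=(1-\delta(\zeta))(I-J)+\Theta_N(q\zeta)J .
$$

The scalar functions in $\Gamma$ and $\Psi$ converge locally uniformly along the sequence. Also $\|D\|\le\sigma$, $\|P-J\|\le\sigma$ and $(I-J)J=0$. Hence $\|K-K_0\|\to0$ uniformly on compact sets.

For finite $N$, the zeros of $1-\delta$ have modulus $1/(q\lambda^{N/2})$. This is at least $g_N/q$ by (3), and equals $g_0/q$ when $N=0$. Thus the least modulus of a zero of $\det K_0$ is $g_N/q>1$. On compact sets free of such zeros, $\|K_0^{-1}\|$ is bounded independently of $n$.

### A.2 Lower Bound

Take a small circle, free of zeros of $\det K_0$, around a zero of modulus $g_N/q$. Eventually $K_0+t(K-K_0)$ is invertible on this circle for all $t\in[0,1]$. By the argument principle, $\det K$ has a zero inside it. Proposition 1(a) gives $\liminf\rho\ge q/g_N$.

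### A.3 Upper Bound

Fix $1<R<g_N/q$. Eventually $K^{-1}$ exists and is uniformly bounded on $|\zeta|\le R$. Hence $R<\zeta_*$, and $\Gamma^{-1}=K^{-1}\Pi$ is uniformly bounded on $|\zeta|=R$. Since $p_{\max}\to0$, the first condition in (6) holds eventually.

For the second condition, note that each row sum of $P$ is at least $(1+d_{\min})/(1+d_{\max})\ge1-\sigma$. If $1\le|S|\le n/2$, then

$$
\mathbf 1_S^\top P\mathbf 1_S\le|S|\big(\tfrac12+\sigma\big).
$$

So the links entering $S$, and likewise those leaving $S$, have total weight at least $\frac12-2\sigma$. Each link has weight at most $1/(1+d_{\min})$. For $\sigma\le1/8$ we obtain $\chi\ge d_{\min}/4$, while $p_{\min}^{-1}\le1+2d_{\min}$. Since $d_{\min}\to\infty$, the second condition also holds eventually.

Proposition 1(b) gives $\limsup\rho\le1/R$. Letting $R\uparrow g_N/q$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

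For finite $N\ge1$, the reciprocals of the zeros of $\Theta_N$ sum to $-1$. Hence $g_N\le N$, with equality only if $\Theta_N=(1+u/N)^N$. This settles $N\le3$.

Now let $4\le N\le\infty$, and suppose for a contradiction that $g_N\ge3$. By (3), $R_N\ge3$ and $\lambda<1$. For the first two cases put

$$
c_r=3^r\lambda^{r(r-1)/2},\qquad v=9\lambda^3,\qquad f(t)=e^{-2it}\Theta_N(3e^{it}).
$$

Then $(c_0,\dots,c_4)=(1,\,3,\,9\lambda,\,3v,\,v^2)$.

### B.1 The Case $\lambda\le0.37$

Using $|\sin mt|\le m\sin t$ on $(0,\pi)$, we get

$$
-\frac{\operatorname{Im}f(t)}{\sin t}\ge c_1-c_3-2|c_0-c_4|-\sum_{r\ge5}(r-2)c_r=(1-v)(1-2v)-\sum_{r\ge5}(r-2)c_r .
$$

The product is at least $0.048$ and the sum is at most $0.037$. The bound is therefore positive, and it stays positive if the radius $3$ is decreased slightly.

On such a smaller circle, $f$ lies in the closed lower half-plane for $0\le t\le\pi$. But $\Theta_N$ is a real function with no zeros on or inside that circle, so the argument of $f$ must change by $-2\pi$ over $[0,\pi]$. This is a contradiction.

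### B.2 The Case $0.37\le\lambda\le0.46$

Minimizing a quadratic in $\cos t$ gives $\operatorname{Re}f(t)\ge F_1(\lambda)-F_2(\lambda)$, where

$$
F_1=9\lambda-1-v^2-\sum_{r\ge5}c_r,\qquad F_2=\frac{9(1+v)^2}{8(1+v^2)} .
$$

On this interval $F_1$ is concave and $F_2$ is increasing. Their values satisfy:

| $\lambda$ | 0.37 | 0.39 | 0.41 | 0.46 |
|---|---|---|---|---|
| $F_1>$ | 2.10 | 2.20 | 2.26 | 2.26 |
| $F_2\le$ | | 2.07 | 2.14 | 2.25 |

Hence $\operatorname{Re}f>0$ on each of the three subintervals. By the argument principle, $\Theta_N$ has two zeros in $|u|<3$, a contradiction.

### B.3 The Case $0.46\le\lambda<1$

Here $a\le0.777$. We write $\Theta_N$ as a Jacobi theta function minus tails, a device used for the full series by Kostov; see [17] and its references. With $u=\lambda^{3/2}e^\xi$ and $\xi=\eta+it$,

$$
\frac u\lambda\,\Theta_N(u)=\sum_{j=1}^{N+1}e^{-aj^2/2+j\xi}=\vartheta-V-W .
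$$

Here $\vartheta$, $V$ and $W$ are the sums of the same terms over $j\in\mathbb Z$, $j\le0$ and $j\ge N+2$, respectively. If $N=\infty$, then $W=0$. We work on the rectangle

$$
0\le\eta\le\eta_0:=1.098+\tfrac32a,\qquad0\le t\le3,
$$

on which $|u|\le e^{1.098}<3$. We need three estimates.

**The full sum.** Poisson summation gives $\vartheta=\sqrt{2\pi/a}\;e^{\xi^2/(2a)}(1+\varepsilon)$, with

$$
|\varepsilon|\le\sum_{m\ne0}e^{-2\pi m(\pi m+t)/a}\le e^{-8.08(\pi-t)}+10^{-10}<0.32 . \tag{8}
$$

**The left tail.** For $\eta>0$, $V$ is the Gaussian smoothing in $t$, with variance $a$, of $1/(1-e^{-\eta-it})$. The real part of this function exceeds $1/2$. Its imaginary part is odd, $2\pi$-periodic and nonpositive on $[0,\pi]$. The heat flow preserves these properties, so for all $\eta\ge0$,

$$
\operatorname{Re}V\ge\tfrac12\ \text{ for all }t,\qquad\operatorname{Im}V\le0\ \text{ for }0\le t\le\pi. \tag{9}
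$$

**The right tail.** For finite $N$ we have $V=\Theta_\infty(\lambda^2/u)$ and $W=(u/R_N)^{N+2}\,\Theta_\infty(\lambda^{N+1}u)$. Consider

$$
\frac u{R_N}\cdot\frac{\Theta_\infty(\lambda^{N+1}u)}{\Theta_\infty(\lambda^2/u)}\qquad\text{on }\lambda^{3/2}\le|u|\le R_N .
$$

This function is analytic by (9). On the outer circle the two arguments of $\Theta_\infty$ are complex conjugates, so its modulus is one. On the inner circle $|\lambda^{N+1}u|\le1/9$, so its modulus is at most $\frac13\cdot\frac98\cdot2<1$. The maximum principle gives, on the rectangle,

$$
|W/V|\le(|u|/R_N)^{N+1}\le(|u|/3)^5<1 . \tag{10}
$$

We can therefore define on the rectangle

$$
H=\tfrac12\ln\frac{2\pi}a+\frac{\xi^2}{2a}+\operatorname{Log}(1+\varepsilon)-\operatorname{Log}V-\operatorname{Log}(1+W/V),
$$

so that $e^H=\vartheta/(V+W)$. It suffices to find a point with $H=2\pi i$, since this is a zero of $\Theta_N$ in $|u|<3$.

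Put $\alpha=\operatorname{Arg}(1+\varepsilon)$ and $\beta=\operatorname{Arg}(1+W/V)$. Then $|\alpha|<0.33$ and $|\beta|<\pi/2$. By (9),

$$
\operatorname{Im}H\le2\pi\quad\Longrightarrow\quad\frac{\eta t}a\le2\pi+\beta+|\alpha|<8.19 . \tag{11}
$$

We now examine the boundary of the rectangle.

**Bottom and left sides.** On $t=0$ we have $\operatorname{Im}H=0$. On $\eta=0$ we have $\operatorname{Im}H<0.33+\pi<2\pi$.

**Top right corner.** Since $\eta_0/a\ge2.913$, we have $3\eta_0/a>8.19$. By (11), $\operatorname{Im}H>2\pi$ there.

**Top side.** Suppose $t=3$ and $\operatorname{Im}H=2\pi$. By (11), $\eta\le2.73a$, so $\ln|u|\le1.23a\le0.956$. Then (9) and (10) give $|W/V|<1/2$ and $|V+W|>1/4$. On the other hand,

$$
|\vartheta|\le1.32\sqrt{2\pi/a}\,\exp(3.727a-4.5/a)<0.21,
$$

because the middle expression increases with $a$ on $(0,0.777]$. Hence $\operatorname{Re}H<0$.

**Right side.** Suppose $\eta=\eta_0$ and $\operatorname{Im}H=2\pi$. By (11), $t<2.82$, and then (8) gives $|\alpha|<0.076$. A second use of (11) gives $t<2.73$. Hence $|\varepsilon|<0.037$ and $|\alpha|<0.04$.

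Let $Q=\eta_0^2/a$. The inequality of arithmetic and geometric means gives $Q\ge6\cdot1.098>6.58$. By (10), $|1+W/V|\le2\cos\beta$. By (11), $t^2/(2a)\le(2\pi+0.04+\beta)^2/(2Q)$. Consequently

$$
\frac{|V+W|}{|\vartheta|}\le\frac{2|V|\sqrt a}{0.96\sqrt{2\pi}}\,e^{h(\beta)},\qquad h(\beta)=\ln\cos\beta+\frac{(2\pi+0.04+\beta)^2}{13.16}-3.29 .
$$

We have $h''<-0.8$, $h(0.83)<0.205$ and $|h'(0.83)|<0.01$. Thus $h<0.206$ everywhere.

Since $|u|>2.99$ on this side, $|V|\sqrt a\le\sqrt a/(1-e^{-2a}/2.99)$. This bound increases with $a$ and is below $0.95$ at $a=0.777$. Together these estimates give $|V+W|/|\vartheta|<0.98$, so $\operatorname{Re}H>0$.

**Conclusion.** Along the right side, $H-2\pi i$ passes from the lower to the upper half-plane while avoiding $(-\infty,0]$. Along the other three sides it returns while avoiding $[0,\infty)$. Its winding number around the origin is therefore one, and it vanishes inside the rectangle. This contradicts $g_N\ge3$. ∎

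## Appendix C. Proof of Theorem 3

Let $w(v)=e^{-av^2/2}$. For an integer $M\ge1$ put $L=M+2$. The identity

$$
\sum_{r=0}^Nw(r-M/2)\,\zeta^r=\lambda^{M^2/8}\,\Theta_N(R_M\zeta) \tag{12}
$$

relates the circle $|u|=R_M$ to Fourier sums of a truncated Gaussian.

### C.1 A Truncated Gaussian Integral

Let $\Phi(b,s)=\int_0^1e^{-bv^2}\cos(sv)\,dv$. The function $\Phi(b,2\pi)$ vanishes at $b=0$, has derivative $-1/(2\pi^2)$ there, and is positive for large $b$. It therefore has a smallest positive zero $b_*=\kappa^2/8$, and it is negative on $(0,b_*)$.

Integration by parts gives, for $b>0$,

$$
\frac{\partial}{\partial s}\Big(e^{s^2/(4b)}\Phi(b,s)\Big)=\frac{e^{-b}}{2b}\,e^{s^2/(4b)}\sin s .
$$

So $e^{s^2/(4b)}\Phi(b,s)$ starts from a positive value and alternately rises and falls over intervals of length $\pi$, by strictly increasing amounts. Two facts follow:

$$
(-1)^k\Phi(b,\pi k)\le0\quad\text{for }k\ge1,\ 0<b\le b_*,\ \text{strictly if }k\neq2; \tag{13}
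$$

$$
\Phi(b_*,s)\ge0\quad\text{for }0\le s\le3\pi . \tag{14}
$$

### C.2 When One More Retransmission Helps

The next proof uses a discrete form of Pólya's partial-fraction method for finite Fourier transforms [19].

**Lemma 1.** *If $L\le\kappa/\sqrt a$, then $g_{M+1}>R_M$.*

*Proof.* Extend $c(v)=w(v-L/2)$ from $[0,L]$ periodically. Its Fourier coefficients are $(-1)^k\Phi(aL^2/8,\pi k)$, $k\in\mathbb Z$, and they are absolutely summable. Let

$$
F(\zeta)=\sum_{j=1}^Lc(j)\zeta^j=\lambda^{M^2/8}\,\zeta\,\Theta_{M+1}(R_M\zeta).
$$

For an $L$th root of unity $\omega\ne1$, the number $B_\omega=F(\omega)/L$ is the sum of the Fourier coefficients over a nonzero residue class modulo $L$. By (13), $B_\omega<0$.

With $B_1=F(1)/L$, discrete Fourier inversion gives

$$
\frac{F(\zeta)}{\zeta(1-\zeta^L)}=\sum_{\omega^L=1}\frac{B_\omega}{\omega-\zeta},\qquad\sum_{\omega^L=1}B_\omega=c(0).
$$

Eliminating $B_1$ and pairing conjugate roots, we obtain

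$$
\frac{(1-\zeta)^2F(\zeta)}{\zeta(1-\zeta^L)}=c(0)(1-\zeta)+\sum_{\omega\ne1}|B_\omega|(1-\operatorname{Re}\omega)\,\frac{\omega+\zeta}{\omega-\zeta}.
$$

The right side has positive real part on the closed unit disc, away from the $L$th roots of unity. At those roots $F\ne0$. Hence $F(\zeta)/\zeta$ has no zero in the closed unit disc. ∎

### C.3 When Further Retransmissions Hurt

For $M<N\le\infty$, put

$$
\phi(t)=\sum_{r=0}^Mw(r-M/2)\,e^{i(r-M/2)t},\qquad T(t)=\sum_{r=M+1}^Nw(r-M/2)\,e^{i(r-M/2)t}.
$$

The function $\phi$ is real by symmetry. Let $\varrho=\lambda^{(L+1)/2}$.

**Lemma 2.** *Let $M\ge3$ and $aL^2\ge4$. There is $t_*\in(0,5\pi/L)$ at which $T$ is real and*

$$
T(t_*)\ge\frac{1-\varrho}{1-\varrho+t_*}\,T(0)>0 . \tag{15}
$$

*If $\phi(t_*)+T(t_*)>0$, then $g_N<R_M$.*

*Proof.* Put $u=\varrho e^{it}$ and $\mu=\mu_{N-M-1}$. By (2),

$$
T(t)=w(L/2)\,e^{iLt/2}\,\Theta_{N-M-1}(u)=w(L/2)\,e^{iLt/2}\,\frac{1-\mu(u)}{1-u}.
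$$

A continuous argument of $T$ is therefore

$$
\psi(t)=\frac{Lt}2+\operatorname{Arg}(1-\mu(u))-\operatorname{Arg}(1-u).
$$

The Schwarz–Pick lemma and $|\mu(u)|\le\varrho$ give $|u\mu'(u)/(1-\mu(u))|\le\varrho/(1-\varrho)$. Hence

$$
\psi'(t)\ge\frac L2-\frac\varrho{1-\varrho}-\frac\varrho{1+\varrho}=\frac L2-\frac1{\sinh(a(L+1)/2)}>\frac L2-\frac2{aL}\ge0 .
$$

Since $\psi(0)=0$ and $\psi(2\pi)=L\pi$, the function $T$ is real at exactly $L$ points of $[0,2\pi)$.

Define $t_*$ by $\psi(t_*)=2\pi$. On $[0,\pi]$ we have $\psi(t)>Lt/2-\pi/2$, so $t_*<5\pi/L$. The bounds $|1-\mu(u)|\ge1-\mu(\varrho)$ and $|1-u|\le1-\varrho+t$ give (15).

Now suppose $\phi(t_*)+T(t_*)>0$. By (12), the closed curve $\phi/T$ is the image of the circle of radius $R_M$ under $\Theta_M/(\Theta_N-\Theta_M)$. It can meet the ray $(-\infty,-1]$ only where $T$ is real, and it does not meet it at $t=0$ or $t=t_*$. So it meets the ray at most $L-2$ times, and each meeting is transversal because $\psi'>0$. The images of slightly smaller circles therefore also meet the ray at most $L-2$ times.

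Inside these circles, $\Theta_N-\Theta_M$ has exactly $L-1$ zeros, all at the origin. If $g_N\ge R_M$, the argument principle applied to $\Theta_N/(\Theta_N-\Theta_M)$ shows that the images wind $-(L-1)$ times around $-1$. This requires at least $L-1$ meetings with the ray, a contradiction. ∎

### C.4 Completion of the Proof

**(a)** Solving the quadratic gives the stated value of $g_2\in(1,2]$, with $\Theta_2(-g_2)=0$. For $N\ge3$, the remaining terms of $\Theta_N(-g_2)$ alternate in sign, decrease strictly in size and start with a negative term. Thus $\Theta_N(-g_2)<0$, and $\Theta_N$ has a zero in $(-g_2,0)$. Finally, $g_0=g_1=1<g_2$.

**(b)** This is Theorem 2.

**(c)** For $\lambda=1/2$,

$$
\Theta_4(u)=\Big(1+\frac u2+\frac{u^2}8\Big)^2,
$$

so $g_4=2\sqrt2=R_4$. Smaller limits are worse by (3). For $M=4$ we have $aL^2=36\ln2>4$, and $\phi(t)$ is a positive multiple of $(\cos t+1/\sqrt2)^2$. Lemma 2 gives $g_N<R_4$ for all $4<N\le\infty$.

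**(d)** Let $\ell=\kappa/\sqrt a$, $L=\lfloor\ell\rfloor$ and $M=L-2$, with $a$ small. By Lemma 1 and (3),

$$
g_{L-1}>R_M\ge g_N\qquad\text{for all }N\le M . \tag{16}
$$

Now let $M<N\le\infty$. Lemma 2 applies, and $t_*=O(\sqrt a)$. All implied constants below are absolute. Put $w_*=w(\ell/2)=e^{-\kappa^2/8}$.

The second derivative of $w(v)\cos(t_*v)$ is $O(a)$, so the midpoint rule gives

$$
\phi(t_*)=\int_{-(L-1)/2}^{(L-1)/2}w(v)\cos(t_*v)\,dv+O(\sqrt a).
$$

The integral over the larger interval $[-\ell/2,\ell/2]$ equals $\ell\,\Phi(b_*,\ell t_*/2)$. This is nonnegative by (14), since $\ell t_*/2\le3\pi$. The two added end intervals have total length $\ell-L+1<2$. On them $w=w_*+O(\sqrt a)$, because $|w'|\le\sqrt a$. Hence

$$
\phi(t_*)\ge-(\ell-L+1)\,w_*-O(\sqrt a). \tag{17}
$$

If $N-M\le9$, each of the $N-M$ terms of $T(t_*)$ equals $w_*e^{iLt_*/2}+O(\sqrt a)$. Thus $T(t_*)=|T(t_*)|=(N-M)w_*+O(\sqrt a)$, and

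$$
\phi(t_*)+T(t_*)\ge(N+1-\ell)\,w_*-O(\sqrt a).
$$

If $N-M>9$, then $T(0)\ge9w_*-O(\sqrt a)$. We have $1-\varrho\sim\kappa\sqrt a/2$ and $t_*\le(5\pi/\kappa+o(1))\sqrt a$. Since $\kappa>4$, the fraction in (15) exceeds $1/3$ for small $a$. Then (15) and (17) give

$$
\phi(t_*)+T(t_*)\ge w_*-O(\sqrt a)>0 .
$$

By Lemma 2, there is a constant $C$ such that $g_N<R_M$ whenever $N+1\ge\ell+C\sqrt a$. Together with (16), this gives the stated range for $N^*$. Finally, $R_M<g_{N^*}\le R_{N^*}$, and the logarithms of both bounds equal $a\ell/2+O(a)=\frac\kappa2\sqrt a+O(a)$. ∎
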